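# Unfillable Gaps in the Multichannel Kraft Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite single-channel uniquely decodable code can be enlarged until its Kraft sum is as close to 1 as we wish. We ask whether the same holds for several channels, and show that it does not. For any $n\ge2$ channels with alphabets of size at least 2, and any $0\le\alpha<\beta\le1$, we construct a finite uniquely decodable code such that every uniquely decodable code containing it has Kraft sum between $\alpha$ and $\beta$. For $n\ge5$, we construct finite uniquely decodable codes with arbitrarily small Kraft sum to which no word at all can be added. A finite code with finite decoding delay always has extensions with Kraft sum arbitrarily close to 1. For $n\ge2$, no algorithm decides whether a given finite uniquely decodable code has such extensions.

## I. Introduction

A multichannel source code sends one component of each codeword over each of several channels. Yao and Yeung [2] introduced these codes and proved a Kraft inequality for the uniquely decodable ones. Yin, Ng, Shing, Lai and Wang [1] extended the inequality to unequal alphabet sizes. They also identified prefix codes with packings of blocks in a container, and used this to decide which codeword lengths are possible for two-channel prefix codes. Optimal prefix codes and tree-decodable codes were studied in [3], [4].

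In the packing picture, the gap between the Kraft sum and 1 is the empty volume of the container. For a finite prefix code, this volume can be filled with further blocks. Hence Kraft equality characterizes the finite maximal prefix codes; see also Birget [8], where these codes are called joinless.

For one channel, the gap keeps this meaning for all uniquely decodable codes. By a theorem of Schützenberger, a finite uniquely decodable code is maximal if and only if its Kraft sum is 1 [5]. A finite code need not lie in a finite maximal code [6]. However, Ehrenfeucht and Rozenberg [7] showed that it lies in a regular maximal code, which has Kraft sum 1. Its finite extensions therefore have Kraft sums arbitrarily close to 1.

This suggests a question: *is the gap in the multichannel Kraft inequality always available for new codewords?*

In this paper, we show that it is available when the decoding delay is finite (Theorem 1), but not in general. With two or more channels, a finite code can confine the Kraft sums of all its extensions to any prescribed interval (Theorem 2), and there is no decision procedure for whether the gap can be filled (Theorem 3). With five or more channels, Schützenberger's theorem itself fails (Theorem 4). We do not settle this last point for two, three or four channels. Unique decodability is already known to be undecidable for two channels [9]. Theorem 3 is a different statement, because its inputs are promised to be uniquely decodable.

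Several tools are borrowed. Section III adapts the completion of [7]. Adjoining rewriting rules to the diagonal of a direct product follows Mihailova [10], and our bracket code was suggested by Bruck–Reilly monoids [11]. Section VI uses computation tables and the recursion theorem, and checks a computation by overlapping two factorizations, as in the Post correspondence problem [13].

## II. Multichannel Codes and Their Extensions

There are $n$ channels. Channel $i$ has an alphabet $\mathcal Z_i\supseteq\{0,1\}$ of size $q_i$. A *word* is a tuple $w=(w_1,\dots,w_n)\in\prod_i\mathcal Z_i^*$. Words are concatenated channel by channel, and $\epsilon$ is the empty string. We identify a code with its set of codewords.

A *message* over a code $X$ is a finite sequence of codewords, and its *value* is their concatenation. The set of values is $X^*$. The code is *uniquely decodable* (UD) if distinct messages have distinct values. Put
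$$\pi(w)=\prod_i q_i^{-|w_i|},\qquad \pi(X)=\sum_{w\in X}\pi(w),$$
so that $\pi(X)$ is the Kraft sum.

The *block* $[w]$ is the set of tuples of infinite strings that begin with $w$. Its uniform measure is $\pi(w)$. Two words *overlap* if their blocks meet. As in [1], a *prefix code* is a code in which no two codewords overlap.

**Definition 1.** For a nonempty finite UD code $X$, let $\kappa(X)$ be the supremum of $\pi(Y)$ over all finite UD codes $Y\supseteq X$. The code $X$ is *maximal* if no UD code properly contains it.

Allowing infinite $Y$ does not change $\kappa(X)$. We need the Kraft inequality for nonuniform symbols.

**Lemma 1.** Let $P_i$ be a probability distribution on $\mathcal Z_i$, extended multiplicatively to strings. Every finite UD code $Y$ satisfies $\sum_{y\in Y}\prod_iP_i(y_i)\le1$.

*Proof.* See the Appendix. ∎

The next lemma allows our constructions to leave channels unused.

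**Lemma 2.** Let $X\subseteq Y$, where all codewords of $X$ are empty beyond channel $r$, and fix a message $y$ over $Y$. Suppose that messages $s,t$ are composed of codewords of $X$ and copies of $y$, begin with different codewords, and agree on the first $r$ channels. Then $Y$ is not UD.

*Proof.* The messages $st$ and $ts$ are distinct and agree on the first $r$ channels. On each later channel $i$, they give the same power of $y_i$. ∎

## III. Filling the Gap by Packing Blocks

A code has *delay* $d$ if any two overlapping messages of $d+1$ codewords begin with the same codeword. Prefix codes have delay 0.

**Theorem 1.** For any number of channels, a nonempty finite UD code $X$ with finite delay has $\kappa(X)=1$.

**Definition 2.** A word $z$ is a *separator* for $X$ if $xz$ and $x'z$ do not overlap for any distinct messages $x,x'$ over $X$.

**Lemma 3.** A nonempty finite UD code $X$ with a separator $z$ has $\kappa(X)=1$.

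*Proof.* Put $K=\pi(X)$. The blocks $[xz]$ are disjoint and have total measure $\pi(z)\sum_jK^j$, so $K<1$.

Fix $m$. Take the union of the blocks $[xz]$, where $x$ has fewer than $m$ codewords, and the blocks $[x]$, where $x$ has exactly $m$. This union contains every $[xz]$ and has measure at most $\pi(z)/(1-K)+K^m$. Write its complement as a finite disjoint union of blocks $[w]$, $w\in W$.

Let $U$ consist of the words $wc_1\cdots c_j$, where $w\in W$, $0\le j<m$, and each $c_i\ne z$ has the same component lengths as $z$. Then $X^*z\cup Uz$ is a prefix code, and
$$\tau:=\pi(Uz)=\pi(W)\bigl(1-(1-\pi(z))^m\bigr)<1 .$$
Define
$$Y=X\cup\{z\,u_1z\cdots u_jz:\ 0\le j<r,\ u_i\in U\}.$$

Appending $z$ to a message over $Y$ gives a concatenation of words from $X^*z\cup Uz$, and this factorization is unique. The factors from $X^*z$ give the runs of old codewords, including empty runs. The factors between two consecutive ones give a new codeword. Hence the listed words are distinct and $Y$ is UD.

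Finally, $\pi(Y)=K+\pi(z)(1-\tau^r)/(1-\tau)$ and $\liminf_m\tau\ge1-\pi(z)/(1-K)$. Let $r\to\infty$ and then $m\to\infty$. ∎

*Proof of Theorem 1.* We may assume $\pi(X)<1$. Let $\Omega_m$ be the union of the blocks of all messages of $m$ codewords. Then $\bigcap_m\Omega_m$ has measure zero. So does the set of $\omega$ satisfying $\omega=y\omega$ for some nonempty message $y$.

Let $d$ be the delay, fix $x_0\in X$, and choose $\omega\in[x_0^d]$ outside both sets, say with $\omega\notin\Omega_m$. A sufficiently long prefix $z$ of $\omega$ begins with $x_0^d$, has $[z]\cap\Omega_m=\emptyset$, and overlaps no $yz$ in which $y$ has between 1 and $m-1$ codewords. Thus $z$ overlaps no $yz$ with $y$ nonempty.

Suppose $xz$ and $x'z$ overlap. While $x$ and $x'$ are both nonempty, the delay condition lets us cancel a common first codeword. When one becomes empty, so does the other, by the choice of $z$. Hence $z$ is a separator, and Lemma 3 applies. ∎

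## IV. Unfillable Gaps with Two Channels

**Theorem 2.** Let $n\ge2$, let the alphabet sizes $q_i\ge2$ be arbitrary, and let $0\le\alpha<\beta\le1$. There is a finite UD code $X$ with
$$\alpha<\pi(X)\le\kappa(X)<\beta .$$

We build a code that forces every additional codeword to satisfy one linear equation. We then arrange that few words satisfy it.

### A. A Bracket Code

Read $a$ as an opening bracket and $b$ as a closing bracket. The *height* $h(u)$ of a string $u$ is its number of opening brackets minus its number of closing brackets.

**Lemma 4.** The code $D=\{(a,a),\,(b,b),\,(aab,a),\,(ababb,b)\}$ is UD.

*Proof.* Call a nonempty string *primitive* if it has height 0 and all its nonempty proper prefixes have positive height. Given two messages with the same value, we can prepend copies of $(a,a)$ and append copies of $(b,b)$ to make the second component primitive.

It therefore suffices to prove the following by induction on $|y|$: a message with value $(x,y)$, where $y$ is primitive, is determined by that value, and $x$ is primitive.

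Write $y=ay_1\cdots y_kb$ with each $y_r$ primitive. Every codeword contributes one letter to $y$. So the message consists of a first codeword, submessages with values $(x_r,y_r)$, and a last codeword. The $x_r$ are primitive by induction, and
$$x=a\,(ab)^i\,x_1\cdots x_k\,(ab)^{2j}\,b ,$$
where $i,j\in\{0,1\}$ specify the first and last codewords. Thus $x$ is primitive and has $k+i+2j$ primitive factors inside its outer brackets. This number determines $i$ and $j$, and hence all the $x_r$. The submessages are determined by induction. ∎

*Example.* The word $(a,b)$ overlaps no codeword of $D$, but it cannot be added. Both of the messages
$$(aab,a)(aab,a)(a,b)(a,a)(b,b)(a,b)(b,b)(b,b),$$
$$(a,a)(a,a)(b,b)(a,a)(a,b)(b,b)(a,b)(ababb,b)$$
have value $(aabaabaababb,\ aababbbb)$.

The reason is the following fact. A *congruence* is an equivalence relation on strings that is compatible with concatenation.

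**Lemma 5.** Let $\sim$ be a congruence on $\{a,b\}^*$ such that $aab\sim a$, and $u\sim v$ for some $u,v$ of different heights. Then $ab\sim abab$.

*Proof.* By repeated use of $aab\sim a$, a string whose nonempty prefixes all have positive height is congruent to $a^j$, where $j$ is its height. Assume $\delta=h(u)-h(v)>0$, and take $r>|u|+|v|$. Then
$$ab\sim a^rv\,b^{r+h(v)}\sim a^ru\,b^{r+h(v)}\sim a^\delta .$$
Hence $abab\sim a^\delta ab\sim a^\delta\sim ab$. ∎

### B. Locked Templates

Let $\Sigma\supseteq\{a,b,o\}$ be a finite alphabet. Let $\sigma:\Sigma\to\{a,b,\epsilon\}$ fix $a$ and $b$ and erase $o$. The letters that $\sigma$ does not erase are called *brackets*. Extend $\sigma$ to strings, and put $h(u)=h(\sigma(u))$.

**Definition 3.** A *template* is a finite set $T=P\cup Z\subseteq\Sigma^+\times\Sigma^+$ such that:

- $P$ is a prefix code containing the *copy words* $(x,x)$ for all $x\in\Sigma$, and $\sigma(u)=\sigma(v)$ for each $(u,v)\in P$;
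- $\sigma$ maps each word of $Z$ to $(aab,a)$ or $(ababb,b)$, and both components of that word begin and end with brackets.

**Lemma 6.** Every template is UD.

*Proof.* Applying $\sigma$ turns a message over $T$ into a message over $D$, in which the words of $P$ contribute only copy words. By Lemma 4, the value determines the first and last bracket of each occurrence of a word of $Z$, on both channels. This locates these occurrences exactly. The pieces between them are messages over the prefix code $P$. ∎

**Definition 4.** A template $T$ is *locked* if it contains words $(x_0w_0,x_0)$ and $(w_1x_1,x_1)$, with $x_0,x_1\in\Sigma$ and $w_0,w_1\in\Sigma^+$, having the following property. Whenever $h(u)\ne h(v)$, the congruence on $\Sigma^*$ generated by the pairs in $T\cup\{(u,v)\}$ identifies $w_0$ and $w_1$.

For instance,
$$T_0=D\cup\{(o,o),(oa,a),(ob,b)\}$$
is a locked template with $w_0=ab$ and $w_1=abab$. Indeed, $u\sim v$ implies $\sigma(u)a\sim\sigma(v)a$, and Lemma 5 applies.

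### C. Lifting a Template to the Channels

Fix $\nu\in[0,1)$ and a large $k$. Call a string of $k$ channel symbols a *chunk*. On each of the first two channels, label the chunks by letters of $\Sigma$ as follows.

1. Label $0^k$ and $10^{k-1}$ by $a$. Label the other cyclic shifts of $10^{k-1}$ by $b$.
2. Give each other letter of $\Sigma$ to one further chunk.
3. Label a fraction $\nu$ of the remaining chunks, rounded down, by $o$. Label the rest by $a$ on channel 1, and by $b$ on channel 2.

The *lift* $X$ of $T$ consists of all words whose first two components are strings of chunks labelled by a pair in $T$, and whose other components are empty. It is UD, because by Lemma 6 the labels determine all codeword boundaries.

**Lemma 7.** Let $X$ be the lift of a locked template $T$, and let $Y\supseteq X$ be UD. The first two components of each codeword of $Y$ are nonempty strings of whole chunks, and their labels have equal heights.

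*Proof.* First let $y$ be a message over $Y$ whose first two components consist of whole chunks, with labels $(u,v)$. We claim that $h(u)=h(v)$. Suppose not.

Consider only the first two channels, and only messages composed of codewords of $X$ and copies of $y$. Call a string $w$ of chunks *reachable* if two such messages $s,t$ begin with different codewords and satisfy $s=t\cdot(w,\epsilon)$ in value. If $(w,r)$ and $(w',r)$ are also values of such messages, then
$$s\cdot(w',r)=t\cdot(w,r)\cdot(w',\epsilon), \tag{1}$$
so $w'$ is reachable too.

Using (1) with lifts of copy words shows that reachability depends only on the label of $w$. Now let $(u',v')\in T\cup\{(u,v)\}$ and $p,p'\in\Sigma^*$. There are two messages with the same second component and with labels
$$(pu'p',\,pv'p')\quad\text{and}\quad(pv'p',\,pv'p').$$
By (1), reachability is therefore invariant under the congruence of Definition 4.

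Lifts of $(x_0w_0,x_0)$ and $(x_0,x_0)$ show that the label $w_0$ is reachable. Hence so is $w_1$, say through $s,t$. Append a lift of $(x_1,x_1)$ to $s$, and the matching lift of $(w_1x_1,x_1)$ to $t$. The resulting messages agree on both channels. This contradicts Lemma 2 and proves the claim.

Now let $z\in Y$, and suppose that $k\nmid|z_2|$. Let $x\in X$ have first two components $(0^k,10^{k-1})$. The first two components of $zx^Nz^{k-1}$ consist of whole chunks. All but a bounded number of these are labelled $a$ on channel 1 and $b$ on channel 2. For large $N$, this contradicts the claim. So $k$ divides $|z_2|$, and by the symmetric argument it divides $|z_1|$. The claim now applies to $z$ itself.

Finally, suppose $z_2=\epsilon$, so that $z\notin X$. If $z_1\neq\epsilon$, then $z$ commutes with a message over $X$ whose first component is $z_1$. If $z_1=\epsilon$, it commutes with every codeword of $X$. Both contradict unique decodability. The case of an empty first component is symmetric. ∎

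**Lemma 8.** Let $T$ be locked and $\eta>0$. For all sufficiently large $k$, its lift satisfies $\kappa(X)<\nu^2+\eta$. For rational $\nu$ and $\eta$, a suitable $k$ can be computed from $\nu,\eta,q_1,q_2,\Sigma$ and $\sigma$ alone.

*Proof.* Choose a rational $t\in(0,1)$ with $(\nu+(1-\nu)t)^2<\nu^2+\eta$. Let $\varphi_1$ be the average of $t^{h}$ over the chunks of channel 1, and let $\varphi_2$ be the average of $t^{-h}$ over those of channel 2. Both tend to $\nu+(1-\nu)t$ as $k\to\infty$. Take $k$ such that $\varphi_1,\varphi_2<1$ and $\varphi_1\varphi_2<\nu^2+\eta$.

Give the chunks the probabilities
$$P_1(c)=\frac{t^{h(c)}}{q_1^k\varphi_1},\qquad P_2(c)=\frac{t^{-h(c)}}{q_2^k\varphi_2},$$
and use uniform symbols on any other channels. Let $Y\supseteq X$ be finite and UD. By Lemma 7, a codeword $y\in Y$ has $m_1,m_2\ge1$ chunks on the first two channels, and the powers of $t$ cancel. Hence
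$$\pi(y)=\varphi_1^{m_1}\varphi_2^{m_2}\prod_iP_i(y_i)\le\varphi_1\varphi_2\prod_iP_i(y_i).$$
Lemma 1, with chunks as symbols, gives $\pi(Y)\le\varphi_1\varphi_2$. ∎

*Proof of Theorem 2.* Choose $\nu$ with $\alpha<\nu^2<\beta$, and lift $T_0$. The Kraft sum of the lifts of $(o,o)$ tends to $\nu^2$, so $\pi(X)>\alpha$ for large $k$. Lemma 8 gives $\kappa(X)<\beta$. ∎

## V. Nonexistence of a Decision Procedure

**Theorem 3.** Fix $n\ge2$, alphabet sizes $q_i\ge2$, and $0<\eta<1$. No algorithm, given a finite UD code $X$ for which either $\kappa(X)=1$ or $\kappa(X)<\eta$, decides which case holds.

*Proof.* We may take $\eta$ rational. Fix a finite semigroup presentation $(\Gamma,R)$, with $R\subseteq\Gamma^+\times\Gamma^+$, whose word problem is undecidable [12]. Given $g,g'\in\Gamma^+$, put
$$R'=R\cup\{(ag'b,\,amb)\},\qquad \Sigma=\Gamma\cup\{a,a',b,b',m,o\}\cup\{e_\rho:\rho\in R'\},$$
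where the added letters are new. Let $\sigma$ send $a,a'$ to $a$, send $b,b'$ to $b$, and erase all other letters. Let $T$ consist of:

1. $(x,x)$ for $x\in\Sigma$;
2. $(l,e_\rho l)$ and $(e_\rho l,r)$ for $\rho=(l,r)\in R'$;
3. $(xm,m\sigma(x))$ for $x\ne m$, and $(mm,om)$;
4. $(aab,a')$ and $(ambabb',b')$;
5. $(a'w_0,a')$, where $w_0=o^{2\ell}agb$ and $\ell$ is the largest component length in items 1–4.

The pairs of first letters of these words are distinct, except that item 5 shares its pair with $(a',a')$. So $T$ is a template, with $Z$ given by items 4 and 5. Compute its lift $X$ with $\nu=0$ and with $k$ as in Lemma 8. The code $X$ is always UD.

*Case I: $g=g'$ in the semigroup.* We show that $T$ is locked, with $w_1=ambab$. Let $\approx$ be the congruence generated by $T$ and a pair $(u,v)$ of different heights.

Item 3 gives $sm\approx m\sigma(s)$ for every string $s$. In particular, $m$ commutes with $a$ and $b$. Hence the relation $sm\approx s'm$ is a congruence on $\{a,b\}^*$. It identifies $aab$ with $a$, by item 4, and $\sigma(u)$ with $\sigma(v)$. Item 2 and Lemma 5 now give
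$$w_0\approx o^{2\ell}amb\approx abm\approx ababm\approx w_1 .$$
By Lemma 8, $\kappa(X)<\eta$.

*Case II: $g\ne g'$ in the semigroup.* We show that $z=(m,a')$ is a separator for $T$. Let $\mathcal S$ consist of the strings which, after the letters $e_\rho$ are erased, are cyclic shifts of some $o^{2\ell}ag''b$ with $g''=g$ in the semigroup.

These strings contain none of $m,a',b',aab,ag'b$. It follows that $\mathcal S$ is closed under replacing an occurrence of one component of a word of $T$ by the other component. It is also closed under cyclic shifts.

Suppose $xz$ and $x'z$ overlap for distinct messages $x,x'$. Cancel their common initial codewords. Since $z$ overlaps no word of $T$, one remaining sequence $s$ begins with item 5, and the other sequence $t$ begins with $(a',a')$.

Read both sequences one word at a time, maintaining this invariant: $s$ is ahead on channel 1 by a string $p$, $t$ is ahead on channel 2 by a string $r$, and $rp\in\mathcal S$. After the first words, $p=w_0$ and $r=\epsilon$.

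- If $|r|\ge\ell$, read the next word $(u,v)$ of $s$. Then $r=vr'$, and $rp$ changes to $r'pu$.
- Otherwise $|p|\ge\ell$. Read the next word $(u,v)$ of $t$. It is not item 5, since $a'$ does not occur in $p$. So $p=up'$, and $rp$ changes to $rvp'$.

The word read is never $z$, because neither $m$ nor $a'$ occurs in $rp$. So the invariant is preserved. Both sequences end with $z$, so the process never ends, which is impossible.

Thus $z$ is a separator for $T$. Any lift of $z$ is a separator for $X$, since overlapping messages with the same sequence of labels are equal. By Lemma 3, $\kappa(X)=1$.

An algorithm distinguishing the two cases would solve the word problem. ∎

## VI. Finite Maximal Codes with Five Channels

Theorem 2 bounds the total weight of the words that can be added. With more channels, we can exclude all of them.

**Theorem 4.** Let $n\ge5$, let the alphabet sizes $q_i\ge2$ be arbitrary, and let $\eta>0$. There is a finite maximal UD code $X$ with $\pi(X)<\eta$.

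The code uses only five channels. One message will write a tape, and a second will check it using the channels as five reading heads. The second message can finish only by crossing a word that the tape certifies to lie outside $X^*$. Any new codeword that does not already cause an ambiguity will supply such a crossing.

### A. Tapes

Let $M$ be a Turing machine whose input is a five-channel word $w$, written on five tracks on which blanks are ignored.

A *table* of width $N$ for $w$ has rows of $N$ cells. Its top rows list the configurations of an accepting computation on $w$, of which we may assume there are at least three. They are followed by five rows $R_1,\dots,R_5$. Each cell records:

- the type of its row: initial, intermediate, accepting, or one of $R_1,\dots,R_5$;
- whether it is first or last in its row;
- the five input entries of its column, which are blank in the first and last columns.

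Cells of $R_i$ record nothing else. So the first cell $F_i$ and the last cell $L_i$ of $R_i$ do not depend on $w$. With four more cells $\triangleright,S,E,\triangleleft$, the corresponding *tape* is
$$\triangleright\;S^{5N}\;(\text{the table, row by row})\;E^{5N}\;\triangleleft .$$

The usual local description of computation tables [13] lets us compute from $M$ a finite set $C$ of cells and relations $H,V\subseteq C^2$ with the properties below. An *$H$-path* is a sequence whose consecutive pairs lie in $H$.

- **(T1)** Every tape is an $H$-path. Its pairs of cells at distance $N$ lie in $V$, apart from those involving $\triangleright$ or $\triangleleft$. The relation $H$ contains $(\triangleright,S)$, $(S,S)$, $(E,E)$ and $(E,\triangleleft)$.
- **(T2)** An $H$-path from $\triangleright$ meets the types of cells in tape order, skipping none. Inside the table it changes type only after the last cell of a row. The cell $\triangleright$ has no predecessor.
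- **(T3)** Suppose an $H$-path begins with $\triangleright$ and exactly $5N$ cells $S$, reaches $R_1$, and satisfies $(c_{p-N},c_p)\in V$ at each of its table cells $c_p$. Then it agrees with a tape of width $N$ for an accepted input, up to its own end or the end of $R_5$, whichever comes first.

Here $H$ checks the format of each row. The relation $V$ places the initial row under the cells $S$, copies the input entries and end marks downwards, and checks one step of $M$. For the last purpose, each configuration cell also records its neighbours.

### B. The Code

Add two symbols $f,g$ that occur in no pair of $H$ or $V$. For each $c\in C\cup\{f,g\}$, choose binary strings $c^-,c^+$, its *front* and *back halves*, and call $c^-c^+$ its *name*.

We take all halves distinct and of a common length $\ell$. Each begins with $11$, contains $11$ nowhere else, and ends with $0$. In a concatenation of halves, a half can then occur only at an aligned position.

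The *cell word* $\hat c$ has the name of $c$ on all five channels, with one exception. If $c$ belongs to $R_i$, its $i$-th component is the $i$-th input entry recorded in $c$, or $\epsilon$ if that entry is blank. We then call $c$ and $\hat c$ *raw* on channel $i$.

The code $X$ consists of all cell words and the following words. On channel $i$, we concatenate the names of the listed cells and delete the indicated halves.

| Word | Cells on channel $i$ | Halves deleted |
|---|---|---|
| start | $\triangleright S^i$ | last |
| spread | $S^{i+1}$ | first and last |
| step | $c_id_i$ | first and last |
| gather | $E^{7-i}$ | first and last |
| stop | $E^{6-i}\triangleleft$ | first |

There is one step for each choice of cells with $(c_i,d_i)\in H$ for $i\le5$, $(d_i,d_{i+1})\in V$ for $i\le4$, $d_5\ne S$, and $c_1\ne E$. We call spread, gather, stop and the steps *moves*.

Moves begin with back halves. Start and the cell words begin with front halves on their non-raw channels. Two cell words differ on a channel where neither is raw. Distinct steps have equal lengths, and all other pairs of moves differ on channel 1 or 5. Hence *the only overlapping codewords are start and $\hat\triangleright$*.

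The number of codewords does not depend on $\ell$. Taking $\eta$ rational, we choose $\ell$ effectively so that $\pi(X)\le|X|2^{-\ell}<\eta$.

Let $\Lambda$ be the largest component length in $X$. For a five-channel word $z$ with $|z|$ symbols in total, define
$$y(z)=z\,\hat f^{\,\Lambda(|z|+1)}\,\hat g,\qquad w(z)=\bigl(F_i^-\;y(z)_i\;L_i^+\bigr)_{i=1}^5 .$$
The code $X$ is computable from $M$, and membership in $X^*$ is decidable. By the recursion theorem [13], a machine may use its own description. We can therefore fix $M$ so that
$$M\text{ accepts exactly the words }w(z)\text{ with }y(z)\notin X^* . \tag{2}$$

### C. Properties of the Code

**Lemma 9.** Let $y=y(z)$, and let $I$ be a set of at least three of the five channels. Suppose a message over $X$ begins with $y_i$ on every channel $i\in I$. Then some initial segment of the message equals $y_i$ on every channel $i\in I$.

*Proof.* Read the message one codeword at a time. Call a channel in $I$ *waiting* if all of $z_i$ has been read on it, but no part of the final name of $g$.

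If two channels are waiting, the next codeword is not raw on one of them. It begins there with $f^-$, $f^+$ or $g^-$, so it is $\hat f$ or $\hat g$.

No channel reaches the final name of $g$ within $|z|$ codewords. During this time, as long as some $z_i$ with $i\in I$ is unfinished, each codeword reads a symbol of such a $z_i$. Otherwise it would be empty on the only unfinished channel while two channels are waiting, but $\hat f$ and $\hat g$ have no empty component.

So after at most $|z|$ codewords, all channels in $I$ are waiting. Reading $\hat f$ keeps them waiting. Eventually $\hat g$ is read, and it completes every $y_i$ with $i\in I$. ∎

**Lemma 10.** The code $X$ is UD.

*Proof.* Otherwise there are messages $s,t$ of equal value such that $s$ begins with start and $t$ begins with $\hat\triangleright$. Take the longest initial segment of $t$ that consists of cell words and forms an $H$-path. Call its cells $c_1\cdots c_K$ the *run*.

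At a boundary between codewords of $s$, say that *head $i$ is on $c_p$* if the boundary lies between the two halves of the name of $c_p$ on channel $i$. We use two observations.

**(a)** If two heads are on cells, the next codeword of $s$ is a move. Any other codeword begins with a front half on at least one of those channels.

**(b)** The cells listed by start, or by a move from a cell, must agree with the run until the head meets a cell raw on its channel or passes $c_K$. If it passes $c_K$, we say that it *falls off*. In that case, the next codeword of $t$ must be raw on that channel. Otherwise it would begin there with $d^-$ for an $H$-successor $d$ of $c_K$, so it would be $\hat d$ and would extend the run. Consequently, *at most one head ever falls off*.

*Step 1: The run agrees with a tape through $R_3$.* If the run contained no raw cell, it would contain no $E$, by (T2). Then stop could not be used, and moves would continue until two heads fell off. So the run reaches $R_1$.

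While head 5 is on an $S$ followed by another $S$, the only possible move is spread. Thus, after start and $N-1$ spreads for some $N\ge1$, head $i$ is on $c_{1+iN}$ and head 5 is on the last $S$.

Continue until head 5 is on $c_K$, or some head stands just before a cell raw on its channel. All these moves are steps: head 5 excludes spread, and head 1 cannot reach $E$ without crossing $R_1$. The steps verify $V$ at every table cell up to head 5.

In either event, this part of the run reaches $R_1$. By (T3) and (2), it agrees with a tape for some $w(z)$ with $y:=y(z)\notin X^*$.

If some head stands before a cell raw on its channel, then each head $i$ stands just before the position of $F_i$, since the heads are $N$ cells apart. Otherwise head 5 falls off at the next move. Head 4 is already on a table cell, so the subsequent moves are still steps. It cannot also fall off, and therefore reaches $L_3$.

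In both cases, the run agrees with the tape through $R_3$. Moreover, $s$ has a boundary $B$ at which heads 1, 2, 3 stand just before $F_1,F_2,F_3$.

*Step 2: The run agrees with this tape through $R_5$.* For $i\le3$, row $R_i$ contributes $F_i^-y_iL_i^+$ to channel $i$. The codeword after $B$ is a step, and it ends after $F_i^-$ on these channels.

By Lemma 9 with $I=\{1,2,3\}$, a later boundary of $s$ lies just before $L_i^+$ on all three channels. We regard these heads as being on $L_1,L_2,L_3$, and (a) and (b) still apply.

By (T2), none of these heads meets another cell raw on its channel in the run. Heads 1 and 2 cannot fall off during a sequence of steps, since head 3 would have fallen off first. As long as head 1 is on a table cell, the next move is a step, which verifies $V$ at the cell entered by head 2. Induction with (T3) shows that the next $3N$ moves are steps and carry head 2 through $R_3,R_4,R_5$.

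*Step 3: The contradiction.* Since the run contains $R_5$, head 5 had not reached $c_K$ at $B$. So all five heads stand just before $F_1,\dots,F_5$ there. After the next step, the rest of $s$ begins with $y$ on all five channels. Lemma 9 gives $y\in X^*$, a contradiction. ∎

### D. Proof of Theorem 4

It remains to show that $X$ is maximal. Let $z\notin X$ be an $n$-channel word, and let $z'$ consist of its first five components. On these channels, $y=y(z')$ is the value of a message over $X\cup\{z\}$ that begins with $z$. If $y\in X^*$, Lemma 2 shows that $X\cup\{z\}$ is not UD.

Otherwise, $M$ accepts $w(z')$. Take a tape for it, of width $N$, and let $t$ be its sequence of cell words. Form a message $s$ from:

1. start, followed by $N-1$ spreads;
2. steps, until each channel $i$ has read $F_i^-$;
3. the message for $y$ that begins with $z$;
4. steps, beginning with the halves $L_i^+$, until head 1 is on the first $E$;
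5. $N-1$ gathers, followed by stop.

The required steps exist by (T1). After the gathers, head $i$ is on the $(5N-5+i)$-th cell $E$, so stop finishes every channel exactly. Thus $s$ and $t$ agree on the first five channels and begin with different codewords. By Lemma 2, $X\cup\{z\}$ is not UD. ∎

## VII. Concluding Remarks

For finite codes with one channel or with finite delay, the gap in the Kraft inequality measures the room left for new codewords. We have shown that this fails for general UD codes on two or more channels, and that the room actually left cannot be computed. With five or more channels, there may be no room at all, even when the Kraft sum is close to 0.

Whether a finite maximal UD code on two, three or four channels must have Kraft sum 1 remains open.

## Appendix: Proof of Lemma 1

We follow Karush [14], as in [1]. Let $A$ be the sum in the lemma, and let $L$ be the largest component length in $Y$. Messages of $N$ codewords have distinct values, and these values have at most $(NL+1)^n$ different tuples of lengths. The words with any one tuple of lengths have total probability 1. Hence $A^N\le(NL+1)^n$ for all $N$, which gives $A\le1$. ∎
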